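# The Spurious Change Points of E-Divisive Come in Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** E-Divisive is a nonparametric procedure that adds change points to a multivariate sequence one at a time, and stops at the first permutation test that is not significant. We ask how many false change points it returns. The number has been stated to be geometric. We show that, at significance level $p$, it converges to $2N$, where $N$ is Poisson with mean $-\log(1-p)$. The limit does not depend on the dimension, the distance exponent, the minimum cluster size, the true change points or the distributions of the data. We assume only that these distributions have light tails and are not singular. The procedure first finds every true change point with an error that is bounded in probability. Its later estimates form close pairs, and deleting these pairs makes it consistent at every fixed level. We also bound the effect of using finitely many permutations.

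**KEY WORDS:** Energy distance; False positives; Permutation tests; Poisson approximation; Scan statistics.

## 1 Introduction

Many change point methods add one estimate at a time and use a significance test to decide when to stop. For multivariate data of unknown distribution, a standard method of this kind is the E-Divisive procedure of Matteson and James (2014). It has been applied in genetics and finance, and it is used to monitor software performance (Daly et al. 2020). Its users need to know how many of the reported change points are false, and what the false ones look like.

Matteson and James study the consistency of the estimated locations. At the end of their Section 3.2 they add that the number of spurious change points is geometric. This would be so if, once the true change points were found, each test rejected with probability $p$ regardless of the earlier tests. The tests reuse the data, however, and we know of no work that examines the statement.

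The answer depends on a distinctive detail of the procedure. Ordinary bisection compares the beginning of a cluster with the rest of it. E-Divisive also optimizes over the right endpoint $\kappa$ of the second sample. On pure noise it therefore finds a short interval that happens to look unusual, but it cuts only at the left end. The same interval now begins a cluster, where it is found again, and the permutation distribution has hardly changed. The right end is then cut as well. We prove that, asymptotically, all false detections arise in this way. If there are $k$ change points and $\hat k$ are reported, then
$$\hat k-k\ \Rightarrow\ 2N,\qquad N\sim\text{Poisson}\big(-\log(1-p)\big).$$
For $p=0.05$ the two laws compare as follows.

| Spurious change points | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Geometric law | 0.95 | 0.0475 | 0.0024 | 0.0001 | 0.000006 |
| Actual limit | 0.95 | 0 | 0.0487 | 0 | 0.00125 |

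The closest earlier work concerns a single test. Fang, Li and Siegmund (2020, Theorem 2.2) approximate the false positive probability of a likelihood ratio statistic with a fixed left endpoint and a free right endpoint, for normal observations. Biau, Bleakley and Mason (2016) derive a null limit for an energy statistic with a single split. Siegmund and Venkatraman (1995) and Kabluchko and Wang (2014) obtain Gumbel limits for scans of a scalar random walk over all intervals. The latter authors show that the normalization depends on fine properties of the distribution. For scans calibrated by permutation, Arias-Castro et al. (2018) establish first-order power.

We need the joint behavior of successive permutation tests, on clusters chosen from the data, for a scan of degenerate $U$-statistics. The idea that high values of a scan occur in Poisson clumps is classical (Aldous 1989). Our proof avoids computing the rate of the clumps, which is why one argument covers all the distributions considered. Note also that circular binary segmentation (Olshen et al. 2004) makes two cuts at once by design, whereas the two cuts here come from separate tests.

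Section 2 describes the procedure and our assumption. Section 3 treats the true change points and Section 4 the spurious ones; the main result is Theorem 8. Section 5 concludes.

## 2 Methodology

### 2.1 Estimating and Testing Hierarchically

Let $Z_1,\dots,Z_T\in\mathbb R^d$. Fix an exponent $\alpha\in(0,2)$, a minimum cluster size $w\ge2$ and a level $p\in(0,1)$. Intervals $(s,t]$ consist of integers. For $s<t<\kappa$, put $n=t-s$, $m=\kappa-t$ and
$$Q(s,t,\kappa)=\frac{nm}{n+m}\Bigg\{\frac2{nm}\sum_{s<i\le t<j\le\kappa}|Z_i-Z_j|^\alpha-\binom n2^{-1}\sum_{s<i<j\le t}|Z_i-Z_j|^\alpha-\binom m2^{-1}\sum_{t<i<j\le\kappa}|Z_i-Z_j|^\alpha\Bigg\}.$$

We call the estimated change points *cuts*. They divide $(0,T]$ into *clusters*. A triple $(s,t,\kappa)$ is *admissible* if $n,m\ge w$ and there is a cluster $(s,s']$ with $\kappa\le s'$. Let $\hat q$ be the maximum of $Q$ over admissible triples. Let $\hat q^*$ be the same maximum after each cluster has been permuted, uniformly and independently. The exact p-value is $P^*(\hat q^*\ge\hat q)$, in which $P^*$ denotes probability given the data.

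E-Divisive starts with no cuts. If the p-value is less than $p$, it cuts at the middle point $t$ of a maximizing triple and repeats. Otherwise it stops. The Monte Carlo version draws $R$ copies of $\hat q^*$ and uses as its p-value the number that are at least $\hat q$, divided by $R+1$.

**Assumption 1.** *The observations are independent. There are $k\ge0$, numbers $0=\gamma_0<\dots<\gamma_{k+1}=1$ and distributions $F_0,\dots,F_k$ with $F_{j-1}\ne F_j$, none depending on $T$. With $\tau_j=\lfloor\gamma_jT\rfloor$, the observations in the segment $(\tau_j,\tau_{j+1}]$ have distribution $F_j$. Each $F_j$ has a nonzero absolutely continuous part, and $\int\exp(c|z|^\alpha)\,dF_j(z)<\infty$ for every $c>0$.*

This assumption is in force throughout. For every $\alpha\in(0,2)$ it allows all nondegenerate normal distributions, their finite mixtures, and all densities with bounded support.

### 2.2 Representing the Divergence Measure

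There is a continuous map $\phi$ from $\mathbb R^d$ into a separable Hilbert space $\mathcal H$ such that
$$\langle\phi(x),\phi(y)\rangle=|x|^\alpha+|y|^\alpha-|x-y|^\alpha .$$
Distinct distributions with finite $\alpha$th moments give $\phi$ distinct means (Székely and Rizzo 2005; Sejdinovic et al. 2013). Write $\mu_j=\int\phi\,dF_j$ and $\xi_i=\phi(Z_i)-E\phi(Z_i)$. For $u\in\mathbb R^T$ and an interval $I$, define
$$X(u)=\sum_iu_i\xi_i,\qquad u_I=|I|^{-1/2}\mathbf 1_I,\qquad X_I=X(u_I),\qquad V(I)=\|X_I\|^2 .$$
Let $S_I^2=(|I|-1)^{-1}\sum_{i\in I}\|\phi(Z_i)-\bar\phi_I\|^2$, in which $\bar\phi_I$ is the average over $I$. Expanding the squares gives
$$Q(s,t,\kappa)=\Big\|\sum_iu_i\phi(Z_i)\Big\|^2-\frac{m\,S^2_{(s,t]}+n\,S^2_{(t,\kappa]}}{n+m},\qquad u=\sqrt{\tfrac m{n+m}}\,u_{(s,t]}-\sqrt{\tfrac n{n+m}}\,u_{(t,\kappa]} .\tag{1}$$
We call $u$ the *contrast* of the triple. It is a unit vector whose entries sum to zero. Writing $V(s,t)$ for $V((s,t])$, we have
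$$\|X(u)\|^2\le V(s,t)+V(t,\kappa).\tag{2}$$
For an interval $I$ within one segment, we also use the $U$-statistic
$$W(I)=\frac1{|I|-1}\sum_{i,j\in I,\ i\ne j}\langle\xi_i,\xi_j\rangle=V(I)-S_I^2 .$$

## 3 True Change Points

We first bound the noise, and then show that the first $k$ cuts are accurate. "With high probability" means with probability tending to one. On such events, $o(\cdot)$ and $O(\cdot)$ denote deterministic bounds that are uniform over the intervals concerned.

### 3.1 Bounding the Noise

For independent centered $\zeta_i\in\mathcal H$ and $\theta>0$, Pinelis and Sakhanenko (1986) show that
$$E\cosh\Big(\theta\Big\|\sum\zeta_i\Big\|\Big)\le\prod E\big(e^{\theta\|\zeta_i\|}-\theta\|\zeta_i\|\big).$$
If $E\exp(\|\zeta_i\|^2/\omega^2)\le2$, each factor is at most $\exp(C\theta^2\omega^2)$. Hence, for unit vectors $u$ and an absolute constant $c>0$,
$$P\Big(\Big\|\sum u_i\zeta_i\Big\|\ge y\Big)\le2\exp(-cy^2/\omega^2).\tag{3}$$
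The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding 1963, Theorem 4, whose proof applies to vectors). So (3) also holds when $u=u_I$ and the $\zeta_i$ are a random ordering of a centered finite population that satisfies the moment condition. Centering increases $\omega$ by at most a factor of two.

Define
$$\sigma^2=\max_j\ \sup_{\theta\in\mathcal H\setminus\{0\}}\ \frac2{\|\theta\|^2}\log\int e^{\langle\theta,\phi-\mu_j\rangle}dF_j,\qquad \ell=2\sigma^2\log T .$$
By Assumption 1, $0<\sigma^2<\infty$. Also, with high probability,
$$\max_i\|\phi(Z_i)\|^2=o(\ell),\quad\text{and so}\quad\max_IS_I^2=o(\ell).\tag{4}$$

**Lemma 2.** *Fix $y>0$ and $r\in\{1,2\}$. Uniformly over orthonormal $u^1,\dots,u^r\in\mathbb R^T$,*
$$P\Big(\sum_{h\le r}\|X(u^h)\|^2\ge y\ell\Big)\le T^{-y+o(1)} .$$

*Proof.* Let $\mathbf X=(X(u^h))_{h\le r}\in\mathcal H^r$, and fix a small $\eta>0$. For any $\omega>0$, dominated convergence gives a finite-rank orthogonal projection $\Pi$ with $E\exp(\|\xi_i-\Pi\xi_i\|^2/\omega^2)\le2$ under every $F_j$. By (3), we can thus choose $\Pi$ so that $\|\mathbf X-\Pi\mathbf X\|\le\eta\sqrt{y\ell}$ except with probability $O(T^{-2y})$. Let $\mathcal V$ be a finite $\eta$-net of the unit sphere of $(\Pi\mathcal H)^r$. Outside the exceptional event,
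$$\|\mathbf X\|^2\ge y\ell\quad\Longrightarrow\quad\max_{v\in\mathcal V}\langle v,\mathbf X\rangle\ge(1-2\eta)\sqrt{y\ell}.\tag{5}$$
Now $\langle v,\mathbf X\rangle=\sum_i\langle\theta_i,\xi_i\rangle$ with $\theta_i=\sum_hu_i^hv_h$, and orthonormality gives $\sum_i\|\theta_i\|^2=1$. By Chernoff's bound, the event on the right of (5) has probability at most $|\mathcal V|\,T^{-(1-2\eta)^2y}$. Since $\eta$ is arbitrary, the claim follows. ∎

Put $\nu=\alpha/(10^4d)$ and fix $0<\epsilon\le\nu/40$. We use the scales
$$g=\log\log T,\qquad L=T^\epsilon,\qquad D=T^{1/1000},\qquad B=\lfloor T^{1/2}\rfloor,\qquad\delta=T^{-\nu}.$$
An interval $I$ is *high* if $V(I)\ge(1-\epsilon/2)\ell$. A *block* is an interval $(iB,(i+1)B]\subset(0,T]$ at distance at least $B$ from each of $\tau_0,\dots,\tau_{k+1}$.

**Lemma 3.** *Fix $\beta\in[0,1)$ and a deterministic set $\mathcal S$ of $O(\log T)$ integers. The following hold with high probability.*

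*(a) $V(I)\le(1-\beta+o(1))\ell$ whenever $|I|\ge T^\beta$. In particular, high intervals have length at most $L$, and $V(I)=o(\ell)$ whenever $|I|\ge T/\log T$.*

*(b) $V(s,t)=o(\ell)$ for all $s\in\mathcal S$ and $t>s$.*

*(c) If $I=(a,a']$ is high and $J=(s,t]$ has $|s-a|\le2T^\beta$, then*
$$\|X_J-\langle u_J,u_I\rangle X_I\|^2\le(\beta+2\epsilon)\ell .$$

*(d) Every high interval lies in a block, and no block contains two disjoint high intervals.*

*(e) $V(I)<\ell/2$ whenever $|I|\le c_1\log T$, for a constant $c_1>0$ that does not depend on $\epsilon$.*

*Proof.* We use approximating nets, as in Arias-Castro, Donoho and Huo (2005). By Lemma 2 and a union bound, $\max_IV(I)\le3\ell$ with high probability. On this event, trimming a fraction $O(1/\log T)$ from the ends of an interval $J$ changes $X_J$ by $O(1)$ and $u_J$ by $O(\ell^{-1/2})$.

(a) If $2^j\le|I|<2^{j+1}$, trim $I$ so that its endpoints are multiples of $\lceil2^j/\log T\rceil$. This leaves $O(2^{-j}T\log^2T)$ intervals for each $j$, and $T^{1-\beta+o(1)}$ in all. Apply Lemma 2. The two consequences follow by taking $\beta=\epsilon$ and $\beta\uparrow1$.

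(b) Trim on the right to a length of the form $\lceil(1+1/\log T)^i\rceil$. There are $O(\log^2T)$ such lengths. Apply Lemma 2 with $y$ arbitrarily small.

(c) Trim $J$ as in (b). This leaves $T^{1+\epsilon+\beta+o(1)}$ pairs $(I,J)$ with $|I|\le L$. Write $u_J-\langle u_J,u_I\rangle u_I=cu'$, in which $|c|\le1$ and $u'$ is a unit vector orthogonal to $u_I$. If (c) fails, some trimmed pair has $\|X(u')\|^2\ge(\beta+7\epsilon/4)\ell$ with $I$ high. Then $V(I)+\|X(u')\|^2\ge(1+\beta+5\epsilon/4)\ell$. Apply Lemma 2 with $r=2$.

(d) Among intervals of length at most $L$, there are $O(T^{1/2}L^2)$ that lie in no block, and $O(TBL^2)$ disjoint pairs that share a block. Each interval is high with probability at most $T^{-1+\epsilon/2+o(1)}$, and disjoint intervals are independent.

(e) We have $V(I)\le\sum_{i\in I}\|\xi_i\|^2$ and $E\exp(2\|\xi_i\|^2/\sigma^2)\le C$. Thus $P(V(I)\ge\ell/2)\le T^{-2}C^{|I|}$, which is at most $T^{-3/2}$ if $c_1$ is small. ∎

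Part (c) is the key estimate. It says that near a high interval, every other sum is explained by its overlap with that interval, up to a small remainder.

We record two consequences of (1), (4) and part (a). Suppose that all but at most $2g$ points of $(s,\kappa]$ lie in one segment. Then $\sum u_i\phi(Z_i)=X(u)+O(g)$, so
$$Q(s,t,\kappa)\le\|X(u)\|^2+o(\ell).\tag{6}$$
Suppose also that one of $(s,t]$ and $(t,\kappa]$, say $I$, lies in that segment and has length at most $L$, while the other has length at least $D$. Then
$$Q(s,t,\kappa)=W(I)+O\big(\ell\sqrt{L/D}\big)=W(I)+o(\delta).\tag{7}$$

### 3.2 Locating the Change Points

Consistency in rescaled time is not enough for our purpose, since about $\log T$ misplaced observations could cause a further rejection. We need the bounded error that is known for nonparametric estimators of a single change point (Dümbgen 1991). The convexity argument below follows Venkatraman (1992) and Matteson and James (2014).

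**Theorem 4.** *The first $k$ exact p-values tend to zero in probability. The first $k$ cuts, arranged in increasing order, satisfy $\hat\tau_j-\tau_j=O_P(1)$.*

*Proof.* Let $\mu(x)=\mu_j$ for real $x\in(\gamma_j,\gamma_{j+1}]$, and let $\bar\mu$ denote its average over a real interval. For real $0\le s\le t\le\kappa\le1$, define the continuous function
$$H(s,t,\kappa)=\frac{(t-s)(\kappa-t)}{\kappa-s}\big\|\bar\mu_{(s,t]}-\bar\mu_{(t,\kappa]}\big\|^2,$$
with value zero if $t\in\{s,\kappa\}$. Define $H_T$ in the same way with $\tau_j/T$ in place of $\gamma_j$. By (1), (2), (4) and Lemma 3(a), $Q(s,t,\kappa)/T-H(s/T,t/T,\kappa/T)\to0$ uniformly, in probability.

We use induction. Suppose that the first $i<k$ cuts lie within $O_P(1)$ of distinct change points. There are finitely many possible sets of such change points, and we treat each separately. Let $\mathcal M$ be the compact set of maximizers of $H$ over the limiting admissible triples. The maximum is positive, because some cluster still contains a change point.

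Fix $s$ and $\kappa$, and let $t$ vary over a piece on which $\mu=\mu_j$. The vectors $A_1=\int_s^t(\mu-\mu_j)$ and $A_2=\int_t^\kappa(\mu-\mu_j)$ are then constant, and
$$H=\frac{\|A_1\|^2}{t-s}+\frac{\|A_2\|^2}{\kappa-t}-\frac{\|A_1+A_2\|^2}{\kappa-s}.$$
On this piece $H$ is either zero or strictly convex in $t$. So at every point of $\mathcal M$, $t$ is a change point $\gamma_j\in(s,\kappa)$, the left derivative in $t$ is positive, and the right derivative is negative. By continuity and compactness, there is $c>0$ such that, near $\mathcal M$ and for large $T$,
$$H_T(s,t,\kappa)\le H_T(s,\tau_j/T,\kappa)-c\,|t-\tau_j/T| .$$

The rescaled maximizer of $Q$ approaches $\mathcal M$ in probability. Near $\mathcal M$, both $n$ and $m$ are of order $T$. All partial sums of the $\xi_i$ are uniformly $O_P(\sqrt T)$, so there (1) gives
$$Q(s,t,\kappa)=TH_T(s/T,t/T,\kappa/T)+2\Big\langle\Delta(t),\ \sum_{s<i\le t}\xi_i-\frac{t-s}{\kappa-s}\sum_{s<i\le\kappa}\xi_i\Big\rangle+O_P(1).$$
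Here $\Delta(t)$ is the difference between the averages of $E\phi(Z_i)$ over $(s,t]$ and $(t,\kappa]$. It is bounded and has increments $O(1/T)$. Comparing the maximizer $(s,t,\kappa)$ with $(s,\tau_j,\kappa)$, we obtain
$$(c-o_P(1))\,|t-\tau_j|\le C\Big\|\sum_{t\wedge\tau_j<i\le t\vee\tau_j}\xi_i\Big\|+O_P(1).$$
The strong law of large numbers in $\mathcal H$, applied on each side of $\tau_j$, gives $t-\tau_j=O_P(1)$.

Finally, center $\phi(Z_i)$ at its cluster average and apply (2) and the permutation form of (3), with $\omega^2=O(\log T)$. This shows that $\hat q^*=O_P(\log^2T)$. Since $\hat q$ is of order $T$, the p-value tends to zero. ∎

## 4 Spurious Change Points

For each block $A$ define
$$M_A=\max\{W(I):I\subset A,\ w\le|I|\le L\},\qquad M=\max_AM_A .$$
The $M_A$ are independent. We show that errors of size $\delta$ in $M$ are negligible, and that $M$ describes the permutation distribution at every later step. We then follow the procedure until it stops.

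### 4.1 Ruling Out Near Ties

Write $F_j=\pi G_j+(1-\pi)G_j'$, in which $0<\pi<1$ and $G_j$ has a bounded density and bounded support. We generate each observation from this mixture, and call it *marked* if it is drawn from $G_j$.

**Lemma 5.** *Let $I$ be an interval of length $m\ge2$ in segment $j$. Draw two of its observations independently from $G_j$, and fix the others arbitrarily. Then $P(|W(I)-x|\le\delta)\le Cm\delta^{1/8}$, with $C$ independent of $x$, $m$, $\delta$ and the fixed values.*

*Proof.* Let $Z$ and $Y$ be the two random observations. With $\psi(z)=\int|z-y|^\alpha dF_j(y)$,
$$\langle\phi(z)-\mu_j,\phi(y)-\mu_j\rangle=\psi(z)+\psi(y)-|z-y|^\alpha-\int\psi\,dF_j .$$

First let $d=\alpha=1$, and condition on $Y$. The other observations divide the line into at most $m$ pieces. On each piece, $W(I)$ is a convex function of $Z=z$ with right derivative $4F_j((-\infty,z])-c$, for a constant $c$. The set on which this derivative is at most $\sqrt\delta$ in absolute value is an interval whose interior has $F_j$-mass at most $\sqrt\delta$. It therefore has $G_j$-mass $O(\sqrt\delta)$. On the rest of the piece, $|W(I)-x|\le\delta$ holds on a set of length $O(\sqrt\delta)$. The total probability is $O(m\sqrt\delta)$.

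In the other cases we use decoupling, as in Costello, Tao and Vu (2006). We may assume that $r=(m\delta)^{1/4}\le1$. Note that $W(I)=f(Z)+f(Y)-2|Z-Y|^\alpha/(m-1)$ for some function $f$. Let $Y'$ be an independent copy of $Y$, and put $h(z)=|z-Y|^\alpha-|z-Y'|^\alpha$. By the Cauchy–Schwarz inequality, the square of the required probability is at most the probability that the event occurs for both $(Z,Y)$ and $(Z,Y')$. On subtracting, this is at most
$$P\big(|h(Z)-c(Y,Y')|\le r^4\big)$$
for some function $c$. It suffices to bound this by $O(r)$. Since $P(|Y-Y'|<r)=O(r)$, we fix $Y$ and $Y'$ with $|Y-Y'|\ge r$.

If $d=1$ and $\alpha\ne1$, then $h$ is monotone on each of the three pieces determined by $Y$ and $Y'$. On bounded sets $|h'|$ is at least a constant multiple of $r$. The probability is $O(r^3)$.

If $d\ge2$, use cylindrical coordinates about the line through $Y$ and $Y'$. Let $t$ be the axial coordinate, measured from their midpoint, and let $\rho$ be the radius. The set on which $|t|<r$ or $\rho<r$ has probability $O(r)$. Elsewhere $\big||z-Y|^2-|z-Y'|^2\big|\ge2r^2$. Hence
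$$\partial_\rho h=\alpha\rho\big(|z-Y|^{\alpha-2}-|z-Y'|^{\alpha-2}\big)$$
has constant sign for fixed $t$, and on bounded sets its absolute value is at least a constant multiple of $r^3$. Integrating first in $\rho$ gives probability $O(r)$. ∎

**Lemma 6.** *We have $M/\ell\to1$ in probability. If $\epsilon$ is sufficiently small, then $\sup_xP(|M-x|\le\delta)\to0$.*

*Proof.* Lemma 3(a) gives the upper bound on $M/\ell$. For the lower bound, fix a small $\eta>0$. Choose a segment and a unit vector $v$ such that the cumulant generating function $\Lambda$ of $\langle v,\xi_i\rangle$ exceeds $(1-\eta)\sigma^2\theta^2/2$ at some $\theta>0$. By convex duality, its Legendre transform satisfies $\Lambda^*(y)<y^2/\{2(1-\eta)\sigma^2\}$ for some $y>0$.

By Cramér's theorem, an interval of length $\lceil(1-2\eta)\ell/y^2\rceil$ in this segment has $V(I)\ge(1-2\eta)\ell$ with probability at least $T^{-(1-2\eta)/(1-\eta)}$, for large $T$. The blocks of the segment contain of order $T/\log T$ disjoint intervals of this length. Together with (4), this proves the first claim.

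For the second claim it now suffices to consider sequences $x\sim\ell$. By Lemma 3(e), we need only sum $P(|W(I)-x|\le\delta)$ over the at most $TL$ intervals in blocks with length $c_1\log T<m\le L$. The event implies $V(I)\ge x-1$. We divide it according to the number of marked observations in $I$.

*At most one is marked.* Fix a small $\eta>0$ and use (5) with $y=1-\eta$. Apart from probability $O(T^{-2+2\eta})$, some $v\in\mathcal V$ has $\langle v,X_I\rangle\ge z$, in which $z=(1-3\eta)\sqrt\ell$. Put $\theta=z/(\sigma^2\sqrt m)$, so that $\theta\le\sqrt{2/c_1}/\sigma$. Marked observations are bounded, and therefore
$$E\big[e^{\theta\langle v,\xi_i\rangle}2^{-\mathbf 1\{i\text{ is marked}\}}\big]\le e^{\sigma^2\theta^2/2}-\tfrac\pi2e^{-C\theta}\le e^{\sigma^2\theta^2/2-c_2},$$
with $c_2>0$ independent of $\eta$, $v$ and $\epsilon$. By Markov's inequality, the probability for each $v$ is at most
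$$2\exp\{-z^2/(2\sigma^2)-c_2m\}\le2T^{-(1-3\eta)^2-c_1c_2}.$$
For small $\eta$ this case has probability $O(T^{-1-c_3})$, with $c_3>0$ independent of $\epsilon$. The sum over $I$ tends to zero if $\epsilon<c_3$.

*At least two are marked.* Choose two positions, in at most $L^2$ ways, and condition on their being marked. The normalized sum over the other positions must have squared norm at least $(1-o(1))\ell$. By Lemma 2, this has probability at most $T^{-1+o(1)}$. Given those other observations, apply Lemma 5. The sum over $I$ is at most $L^4\delta^{1/8}T^{o(1)}$, which tends to zero because $\epsilon\le\nu/40$. ∎

From now on $\epsilon$ is small enough for Lemma 6.

### 4.2 Approximating the Permutation Distribution

The clusters depend on the data, so we need an approximation that is uniform over them. Call a set of at most $\log T$ cuts *regular* if it has a point within $g$ of each of $\tau_1,\dots,\tau_k$, and each of its clusters $K$ is of one of two types:

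- *long*: $|K|\ge T/\log T$;
- *short*: $K$ lies in one segment, $|K|\le2L$ and $V(K)\ge0.8\ell$.

**Theorem 7.** *With high probability, uniformly over regular sets of cuts,*
$$\sup_x\big|P^*(\hat q^*\ge x)-P(M\ge x)\big|=o(1).$$

*Proof.* We couple $\hat q^*$ with a copy of $M$ that is independent of the data. Stars denote quantities computed after permutation.

*Step 1: short clusters.* Let $K=(s,s']$ be a deterministic interval in one segment, with $|K|\le2L$. Let $r_K$ be the conditional probability that permuting $K$ gives $Q^*(s,t,\kappa)\ge\ell/2$ for some $t<\kappa\le s'$. Unconditionally, the permuted observations are iid. The permutation preserves $V(K)$, and every contrast supported in $K$ is orthogonal to $u_K$. By (1) and Lemma 2,
$$E\sum_Kr_K\mathbf 1\{V(K)\ge0.8\ell\}\le TL^3\,T^{-1.3+o(1)}\to0 .$$
So with high probability the sum is $o(1)$. Then, for every regular set, short clusters contribute less than $\ell/2$ to $\hat q^*$ with conditional probability $1-o(1)$.

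*Step 2: the coupling.* Partition $\mathbb R^d$ into cubes of side $T^{-1/(20d)}$. A cube is *common* for $F_j$ if it has mass at least $T^{-1/4}$, and *rare* otherwise. The ball $\{|z|^\alpha\le\log T\}$ meets $T^{1/20+o(1)}$ cubes, and its complement has mass $O(1/T)$. The rare cubes thus have total mass at most $T^{-1/5+o(1)}$.

By Hoeffding's inequality, with high probability the count of every common cube, over every interval in a segment, is within $\sqrt T\log T$ of its mean. Fix data that satisfy this, Step 1, (4) and Lemma 3(a), and fix a regular set of cuts. All probabilities below are conditional on these choices, and all bounds are uniform in them.

Each cluster lies in some segment $j$, apart from at most $2g$ points. Fill it with new independent observations $Z_i'\sim F_j$, and use primes for quantities computed from them. Then $M'$ has the law of $M$. Equation (4) and Lemmas 2 and 3 apply to $Z'$, because their proofs use only that the observations are independent with laws among the $F_j$.

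Consider a long cluster $K$. For each common cube, choose uniformly a largest matching between the data points of $K$ in the cube and the positions $i\in K$ with $Z_i'$ in the cube. Assign the unmatched data points uniformly to the unmatched positions. Let $Z_i^*$ be the point assigned to position $i$. The construction is symmetric in the positions. Hence $Z^*$ is a uniform permutation of $K$, and the pairs $(Z_i',Z_i^*)$, $i\in K$, are exchangeable. We treat different clusters independently, and center $\phi(Z_i^*)$ at $\mu_j$.

A common cube has expected count at least $T^{3/4}/\log T$ in $K$. With high probability the counts of $Z'$ are also within $\sqrt T\log T$ of their means. Given such a $Z'$, a position in a common cube is unmatched with probability at most $T^{-1/4+o(1)}$. Including the rare cubes, at most $T^{5/6}$ positions of long clusters are unmatched, with high probability.

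*Step 3: comparison on all intervals.* Let $\Delta_i=\phi(Z_i^*)-\phi(Z_i')$. At matched positions $\|\Delta_i\|=O(T^{-\alpha/(40d)})$, and at all positions $\|\Delta_i\|^2=o(\ell)$. So for every fixed $\omega>0$, with high probability,
$$|K|^{-1}\sum_{i\in K}\exp(\|\Delta_i\|^2/\omega^2)\le1+o(1)+T^{-1/6+o(1)}\le2 .$$
By Lemma 3(a), the average $\bar\Delta$ over $K$ satisfies $\sqrt{|K|}\,\|\bar\Delta\|=o(\sqrt\ell)$. Given their multiset, the $\Delta_i$ are in uniformly random order. Apply (3) to $\Delta_i-\bar\Delta$ with $\omega$ arbitrarily small, and take a union bound over intervals. With high probability,
$$\|X_I^*-X_I'\|=o(\sqrt\ell)\quad\text{for all intervals }I\text{ in long clusters.}\tag{8}$$

*Step 4: comparison on high intervals.* By Lemma 2 and a union bound, with high probability no high interval of $Z'$ comes within $D$ of a cut. All of them then lie in long clusters.

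We claim that they contain no unmatched positions. Fix $i\in I$ with $|I|\le L$. On the events above, the probability that $I$ is high and $i$ is unmatched in a common cube is at most $T^{-1+\epsilon/2-1/4+o(1)}$. If $I$ is high, then by (4) the normalized sum over $I\setminus\{i\}$ has squared norm at least $(1-\epsilon/2-o(1))\ell$. This sum is independent of $Z_i'$, so the corresponding probability for rare cubes is at most $T^{-1+\epsilon/2-1/5+o(1)}$. Summing over the at most $TL^2$ choices of $(I,i)$ proves the claim.

On high intervals of $Z'$ we therefore have $W^*-W'=O(L\sqrt\ell\,T^{-\alpha/(40d)})=o(\delta)$. By (7) and (8), every admissible triple for which $(t,\kappa]$ is high for $Z'$ satisfies
$$Q^*(s,t,\kappa)=W'((t,\kappa])+o(\delta).\tag{9}$$

*Step 5: the maximum.* By Lemma 6, the interval that attains $M'$ is high. Thus $\hat q^*\ge M'-o(\delta)\ge(1-o(1))\ell$. By Step 1, a triple that attains $\hat q^*$ lies in a long cluster. It has $V^*(s,t)=o(\ell)$, by (8) and Lemma 3(b) for $Z'$. So (1), (2) and (8) show that $(t,\kappa]$ is high for $Z'$. Lemma 3(a,d) and (9) now give $\hat q^*\le M'+o(\delta)$. Hence $|\hat q^*-M'|\le\delta$ with high probability, and Lemma 6 completes the proof. ∎

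### 4.3 Counting the Spurious Change Points

Let $\hat k(p)$ be the number of cuts returned at level $p$, and let $\mathsf N$ be a Poisson process of unit rate.

**Theorem 8.** *Suppose that Assumption 1 holds, and that E-Divisive uses exact p-values or Monte Carlo p-values with $R\to\infty$. Then*
$$\hat k(p)-k\ \Rightarrow\ 2\,\mathsf N\big(-\log(1-p)\big),$$
*jointly for any finite set of levels $p\in(0,1)$. Moreover, for every $\epsilon>0$, with high probability the cuts after the first $k$ form pairs $a<b$ such that $(a,b]$ is a cluster and*
$$c_1\log T<b-a\le2T^\epsilon,$$
*while all other clusters have length at least $T/\log T$.*

*Proof.* We may assume that $\epsilon$ is small. By Theorem 4, with high probability the first $k$ tests reject and their cuts are within $g$ of $\tau_1,\dots,\tau_k$. We also assume (4) and the conclusions of Theorem 7 and Lemma 3. In Lemma 3 we take $\beta\in\{0,\epsilon,6\epsilon,10^{-3}\}$, and let $\mathcal S$ consist of the points within $g$ of $\tau_0,\dots,\tau_k$.

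*Step 1: active blocks.* Fix a small $\eta>0$. By Lemma 6 there are $x_-,x_+\sim\ell$ with
$$P(M>x_-)\to p+\eta,\qquad P(M>x_+)\to p-\eta,$$
and these limits are unchanged if $x_\pm$ move by $\delta$. For any such threshold $x$, Lemma 2 gives $\max_AP(M_A>x)\le BL\,T^{-1+o(1)}\to0$. By independence,
$$\sum_AP(M_A>x)=-\log P(M\le x)+o(1).\tag{10}$$

Call a block *active* if $M_A>x_++\delta$. By (10), the number of active blocks converges to a Poisson variable with mean $-\log(1-p+\eta)$. Also by (10), outside an event of probability $O(\eta)+o(1)$, every other block has $M_A\le x_--\delta$. We discard that event.

The blocks of a segment are identically distributed, so each is active with probability $O(B/T)$. With high probability there are at most $g$ active blocks, and they are at distance at least $2T/\log T$ from each other and from $\tau_0,\dots,\tau_{k+1}$.

*Step 2: the states of the procedure.* We show by induction that every cut after the first $k$ belongs to an active block, and that each active block is in one of three states.

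- *Untouched*: it has no cut.
- *Open*: it has one cut $a$. The block contains a high interval $I=(a,a']$ with $|I|\ge w$ and $W(I)\ge x_++3\delta/4$.
- *Closed*: it has such a cut $a$, and a second cut $b>a$ with $\langle u_{(a,b]},u_I\rangle\ge0.95$.

In the closed state, the squared inner product is the ratio of the smaller length to the larger, so $b-a\le2L$. Lemma 3(c) with $\beta=\epsilon$ gives
$$\|X_{(a,b]}\|\ge0.95\sqrt{(1-\epsilon/2)\ell}-\sqrt{3\epsilon\ell},$$
so $V(a,b)\ge0.8\ell$. Every set of cuts of this form is therefore regular. Lemma 3(e) also gives $b-a>c_1\log T$.

*Step 3: the test rejects while some active block is not closed.* If $A$ is untouched, let $(t,\kappa]$ attain $M_A$ and let $s$ be the left endpoint of its cluster. By (7),
$$\hat q\ge M_A-o(\delta).\tag{11}$$
If $A$ is open, use the triple $(a,a',\kappa)$, with $\kappa$ the right endpoint of the cluster. By (7), $\hat q\ge W(I)-o(\delta)$. In both cases $\hat q>x_+$. By Theorem 7, the exact p-value is at most $p-\eta+o(1)$.

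*Step 4: every large value opens or closes a block.* Consider an admissible triple with $Q(s,t,\kappa)\ge x_--\delta/2$. By (6), its contrast satisfies $\|X(u)\|^2\ge(1-o(1))\ell$. There are two cases.

Suppose first that $t-s\ge D$. Then $V(s,t)\le4\epsilon\ell$. For $s\in\mathcal S$ this follows from Lemma 3(b). If $s$ is a cut of an active block, it follows from Lemma 3(c) with $\beta=\epsilon$, because $\langle u_{(s,t]},u_I\rangle\le\sqrt{L/D}\to0$.

By (2), $V(t,\kappa)\ge(1-5\epsilon)\ell$, and Lemma 3(a) gives $\kappa-t\le T^{6\epsilon}=o(D)$. The form of $u$ in (1) now gives $V(t,\kappa)\ge(1-o(1))\ell$. Thus $(t,\kappa]$ is high and lies in a block $A$. By (7),
$$Q(s,t,\kappa)=W((t,\kappa])+o(\delta)\le M_A+o(\delta),$$
so $A$ is active.

If $A$ already had a cut $a$, then either $\kappa\le a$ or $t\ge a+D$. The high intervals $(t,\kappa]$ and $I$ would be disjoint, contrary to Lemma 3(d). So $A$ is untouched. If the triple attains $\hat q$, then (11) gives $W((t,\kappa])\ge M_A-o(\delta)$, and the cut at $t$ opens $A$.

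Suppose next that $t-s<D$. If $s\in\mathcal S$, then (2) and Lemma 3(b) make $(t,\kappa]$ high. This contradicts Lemma 3(d), since that interval is in no block. So $s$ is a cut of an active block, with high interval $I=(a,a']$.

Both $s$ and $t$ are within $2D$ of $a$. Applying Lemma 3(c) with $\beta=10^{-3}$ to $(s,t]$ and $(t,\kappa]$ gives
$$\|X(u)-\langle u,u_I\rangle X_I\|\le\sqrt{2(10^{-3}+2\epsilon)\ell}\le0.046\sqrt\ell .$$
Since $\|X_I\|\le(1+o(1))\sqrt\ell$, it follows that $|\langle u,u_I\rangle|\ge0.95$.

If the block were closed, $u$ would be orthogonal to $u_{(a,b]}$, whether $s=a$ or $s=b$. Bessel's inequality would then give $2(0.95)^2\le1$, which is false. So the block is open and $s=a$. The partial sums of $u$ are nonnegative, and $u\le u_{(a,t]}$ entrywise. Hence
$$\langle u_{(a,t]},u_I\rangle\ge\langle u,u_I\rangle\ge0.95,$$
and a cut at $t$ closes the block. This completes the induction.

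*Step 5: stopping.* When every active block is closed, neither case of Step 4 can occur. Then $\hat q<x_--\delta/2$. By Theorem 7, the exact p-value is at least $p+\eta-o(1)$, and the procedure stops. It has made exactly two cuts for each active block.

The number of tests is bounded in probability, and their exact p-values stay at least $\eta/2$ away from $p$. So Monte Carlo p-values with $R\to\infty$ give the same decisions with high probability. For several levels, the numbers of active blocks are exceedance counts of the same independent variables $M_A$. By (10), they converge jointly to the corresponding values of $\mathsf N$. Letting $\eta\downarrow0$ proves the theorem. ∎

Two consequences are immediate. First, although $\hat k$ is not consistent for $k$ at a fixed level, it has the parity of $k$ with probability tending to one. Second, suppose that we delete both endpoints of every cluster shorter than $\sqrt T$. With high probability exactly $k$ cuts remain, each within $O_P(1)$ of its change point. This holds at every fixed level and requires no further tests.

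### 4.4 Using Finitely Many Permutations

Matteson and James use $p=0.05$ and $R=499$. When $R$ is fixed, resampling error can stop the procedure between the two cuts of a pair. We now bound this effect.

**Theorem 9.** *Suppose that Assumption 1 holds, $R$ is fixed and $p(R+1)$ is an integer. Let $N$ be Poisson with mean $-\log(1-p)$. For the Monte Carlo procedure, the total variation distance between the laws of $\hat k-k$ and $2N$ satisfies*
$$\limsup_{T\to\infty}\ d_{TV}\big(\hat k-k,\ 2N\big)\le\frac32\sqrt{\frac p{(1-p)(R+2)}} .$$

*Proof.* The sequence of proposed cuts does not depend on the tests. Let $P_1,P_2,\dots$ be the exact p-values at steps $k+1,k+2,\dots$ when the procedure is never stopped, with $P_i=1$ if no triple is admissible. Let $U_1<U_2<\cdots$ be a Poisson process on $(0,1)$ with intensity $du/(1-u)$.

By the joint convergence in Theorem 8, the running maxima of $(P_i)$ converge in law to $(U_1,U_1,U_2,U_2,\dots)$. Every subsequential limit of $(P_i)$ in $[0,1]^{\mathbb N}$ therefore has the form $(U_1,U_1',U_2,U_2',\dots)$ with $U_j'\le U_j$.

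Put $r=p(R+1)$. The Monte Carlo test rejects when a Binomial$(R,P_i)$ variable is less than $r$. We can realize this event as $\{P_i<Y_i\}$, with $Y_i$ iid Beta$(r,R+1-r)$ and independent of the data. The first $k$ tests reject with high probability, by Theorem 4. Since the $Y_i$ are continuous, the stopping index converges in law along the subsequence.

In the limit, the number of spurious cuts is $2\#\{j:U_j<p\}$ unless one of two events occurs. Either one of the two tests belonging to some $U_j<p$ fails to reject, or the first test belonging to the smallest $U_j>p$ rejects. That smallest point is uniform on $(p,1)$. The two events thus have total probability at most
$$2\int_0^pP(Y_1\le u)\frac{du}{1-u}+\int_p^1P(Y_1>u)\frac{du}{1-p}\ \le\ \frac{2E(p-Y_1)_++E(Y_1-p)_+}{1-p}.$$
Since $EY_1=p$, the right side equals $3E|Y_1-p|/\{2(1-p)\}$. The claim follows from $\operatorname{Var}Y_1=p(1-p)/(R+2)$. ∎

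For $p=0.05$ and $R=499$ the bound is less than $0.016$. A single spurious change point then has limiting probability below $0.016$, whereas the geometric law gives $0.0475$. So the geometric law fails at the published settings as well.

## 5 Conclusion

We have described the output of E-Divisive on a long sequence with finitely many change points. It first finds the true change points with bounded error. It then cuts out a Poisson number of short intervals, using two steps for each, and stops. The limit law depends only on the significance level. No fixed minimum cluster size prevents these intervals, because their lengths grow at least logarithmically.

Our results are asymptotic. We give no rate of convergence and report no simulations, and the approximation may be poor when $T$ is only a modest multiple of the minimum cluster size. Assumption 1 is stronger than the moment condition of Matteson and James, and it excludes $t$ distributions and purely discrete data. Finally, deleting short clusters is justified only when the true segments are known to be long.
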